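# Sharp Heterogeneity Thresholds for Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how different the users inside a cluster may be before collaboration stops helping to find the clusters. We use the model of Harshvardhan, Ghosh and Mazumdar (2022), where optimal local models are at most $\epsilon_1$ apart inside a cluster and at least $\epsilon_2$ apart across clusters. For $d$-dimensional smooth strongly convex losses with condition number $\kappa$, we find the exact critical value $\rho_*(\kappa)\in(\sqrt\kappa,\sqrt{\kappa+1})$ of the ratio $\epsilon_2/\epsilon_1$. Below it, a one-cluster system and a two-cluster system can produce identically distributed data, even with $\Omega(d)$ samples per user and arbitrarily many users. Above it, a constant number of samples per user suffices to cluster almost all users. Clustering *every* user is much harder: its critical ratio is $(1+o(1))\kappa/4$ as $\kappa\to\infty$. We also find the exact critical ratio for beating a random guess.

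## 1 Introduction

In Federated Learning (FL), a machine often holds far fewer samples than the model has parameters. Clustered FL addresses this by pooling the data of similar machines. The pooling is most valuable if the clusters can be found before any machine could learn its model alone.

Harshvardhan, Ghosh and Mazumdar (2022), henceforth HGM, define clusters through the population minimizers of the machines. Machines in one cluster may have different distributions and different minimizers. Their algorithm `SR-FCA` thresholds the distances between locally trained models (`ONE_SHOT`) and then improves the result collaboratively (`REFINE`). It allows any $\epsilon_2>\epsilon_1$ in the first step. However, when gradient coordinates have constant size, the error bounds for both steps need $n\gtrsim d$ samples per machine. For mixed linear regression, where $\epsilon_1=0$, far fewer are known to suffice (Kong et al., 2020; Su et al., 2022).

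We ask when any algorithm can remove this factor of $d$. The answer is governed by the ratio $\rho=\epsilon_2/\epsilon_1$ and the condition number $\kappa>1$. Define

$$
\tau=\frac{\kappa-1}{2\sqrt\kappa},\qquad
\Phi(s)=\frac{2\big(s+\sqrt{\tau^2-s^4}\big)}{1+s^2},\qquad
\rho_*^2=1+\max_{0\le s\le\sqrt\tau}\Phi(s)^2 .
$$

For example, $\rho_*\approx1.589$ for $\kappa=2$, and $\rho_*\approx3.311$ for $\kappa=10$.

### 1.1 Our Contributions

#### 1.1.1 Thresholds

| Goal | $n=\Omega(d)$ is necessary if | Sufficient |
|---|---|---|
| Beat a random guess (two equal clusters) | $\rho<\sqrt{1+2\tau^2}$ | $n=4$ if $\rho>\sqrt{1+2\tau^2}$ |
| Cluster 99% of the machines | $\rho<\rho_*$ | $n=O(1)$ if $\rho>\rho_*$ |
| Cluster all $m$ machines | $\rho<\max\{\rho_*,\tau^2\}$ | $n=O(\log m)$ if $\rho\ge(\tau+3)^2$ |

The lower bounds satisfy HGM's three assumptions on the loss. They hold for arbitrarily many machines, even if the server sees all the raw data. The upper bounds hold once $m\gtrsim d^2$.

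#### 1.1.2 Technical Novelty

In the lower bounds, each sample reveals a few shares of a secret. Convex interpolation lets the minimizer move with that secret as far as the condition number permits. For exact recovery we apply this twice. The first application hides the position of a cluster, and the second uses that uncertainty to hide the label of one machine. Each contributes a factor of order $\sqrt\kappa$.

The matching algorithm rests on a dual statement. From a constant number of samples, a machine can compute a statistic whose mean lies between two prescribed quadratic functions of its unknown minimizer.

## 2 Related Work

`IFCA` (Ghosh et al., 2020) assigns machines by comparing losses, and Armacki et al. (2022) cluster local models in one round. Both assume identical distributions inside a cluster. Werner et al. (2023) allow different distributions with shared stationary points. Kong et al. (2020) and Su et al. (2022) obtain dimension-free local sample sizes, up to logarithms, for regression with $\epsilon_1=0$. Duan and Wang (2023) allow approximate clusters, with local samples at least of order $d$. We know of no earlier threshold on $\epsilon_2/\epsilon_1$ for general smooth strongly convex losses.

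Several of our tools are borrowed. Secret sharing is due to Shamir (1979), and we use its version with random linear codes (Chen et al., 2007). The interpolation theorem is that of Taylor et al. (2017). Prescribing a function on an exponentially large packing is a known source of $\Omega(d)$ bounds in functional estimation (Nemirovski, 2000) and for empirical risk minimization (Feldman, 2016). Our Lemma 6 is a variance form of Theorem 5.1 of Zamani et al. (2024). Our weak recovery algorithm combines the gradient bipartition of Sattler et al. (2019) with the two-sample moment matrix of Kong et al. (2020).

## 3 Problem Formulation

Machine $i\in[m]$ holds $n$ independent samples from $\mathcal D_i$, independently of the other machines. Its population loss $F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w;z)$ has minimizer $w_i^\star\in\mathbb R^d$.

**Definition 1 (Clustering structure, HGM).** The partition $\mathcal C^\star$ satisfies $\|w_i^\star-w_j^\star\|\le\epsilon_1$ inside clusters and $\|w_i^\star-w_j^\star\|\ge\epsilon_2$ across clusters, where $\epsilon_2>\epsilon_1>0$. The number of clusters is unknown and at most $\bar C\ge2$.

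**Assumption 1 (Strong convexity and smoothness).** Every $f(\cdot;z)$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, with $\kappa=L/\mu>1$.

**Assumption 2 (Bounded models and noise).** All $w_i^\star$ lie in $\mathcal W=\{w:\|w\|\le D\}$, where $D\ge2\epsilon_2$. For a fixed $\sigma>0$ and every unit vector $u$, $\mathbb E_{\mathcal D_i}\langle u,\nabla f(w_i^\star;z)\rangle^2\le\sigma^2$.

HGM instead control the noise by assuming $|\partial_kf|\le L_k$ on $\mathcal W$. All our hard instances also satisfy this, with $L_k=O(1)$.

The error $\mathrm{err}(\hat{\mathcal C},\mathcal C^\star)$ is the least fraction of machines whose removal makes the two partitions coincide. It satisfies the triangle inequality.

By rescaling $w$ and $f$, we take $\epsilon_1=1$ and $\mu L=1$ from now on. Then $\epsilon_2=\rho$ and $\tau=(L-\mu)/2$. Put $K=(L+\mu)/2=\sqrt{1+\tau^2}$. Constants may depend on $(\kappa,\rho,\sigma,D,\bar C)$, which the algorithms know. They never depend on $d$, $m$, $n$ or the loss.

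The gradients $g,g'$ at $w,w'$ of a $\mu$-strongly convex, $L$-smooth function satisfy (Nesterov, 2004, Theorem 2.1.12)

$$
\|g-g'\|^2+\|w-w'\|^2\le2K\langle g-g',w-w'\rangle. \tag{1}
$$

The two assumptions also give

$$
\mathbb E_{\mathcal D_i}\nabla f(w;z)\nabla f(w;z)^\top\preceq(\sigma+L\|w-w_i^\star\|)^2I. \tag{2}
$$

For a group $G\subseteq[m]$, let $x_G$ be the average of its minimizers, $V_G$ the average of $\|w_i^\star-x_G\|^2$, and $\omega_G$ the minimizer of $\sum_{i\in G}F_i$. The average of $\|w_i^\star-w_j^\star\|^2$ over $G\times G'$ is

$$
\Delta(G,G')=\|x_G-x_{G'}\|^2+V_G+V_{G'}. \tag{3}
$$

In particular, $V_G\le1/2$ when $G$ lies inside one cluster.

## 4 Algorithm-`T-FCA`

The *Tournament Federated Clustering Algorithm* lists candidate partitions and tests them against each other. Fix a small constant $\zeta>0$ and a $\zeta$-net $\mathcal N\subset\mathcal W$ of size $e^{O(d)}$. The constant hidden in $O(\zeta)$ never depends on $\zeta$, while other constants may. The subroutines `ASSIGN`, `COMPARE` and `POLISH` use disjoint thirds of each machine's data.

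### 4.1 `ASSIGN()`

A *candidate* $S$ is a list of at most $\bar C$ pairs $(x_c,v_c)$, with $x_c\in\mathcal N$ and $v_c\in\zeta\mathbb Z\cap[0,1]$. Each machine splits its samples into batches of a large constant size. A batch with empirical loss $\hat f$ votes for the $c$ minimizing $\hat f(x_c)+\mu v_c/2$, and the machine follows the plurality. This defines a partition $\mathcal C_S$.

### 4.2 `SANDWICH()`

Given $\lambda\in[0,1)$ and $x,x'\in\mathcal W$, set

$$
\beta=\frac{\tau^2+\lambda}{1-\lambda},\qquad \beta'=\frac{\tau^2-\lambda}{1+\lambda},
$$

$$
\begin{aligned}
q(w)&=\|x-x'\|^2+2\langle x-x',w-x\rangle-\beta\|w-x\|^2,\\
q'(w)&=2\langle x-x',w-x'\rangle+\beta'\|w-x'\|^2.
\end{aligned}
$$

Machine $i$ forms the empirical loss $\phi$ of $\lceil\zeta^{-2}\rceil$ samples and puts $h(w)=\nabla\phi(w)-\nabla\phi(0)$. It finds the least-norm $v$, and then the least $b$, such that

$$
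q(w)\le b+\langle v,h(w)\rangle-\lambda\|h(w)\|^2\le q'(w)\qquad\text{for all }w\in\mathcal W. \tag{4}
$$

Lemma 1 shows that these exist. From two more samples it computes $\xi_j=-\nabla f(0;z_j)$ and returns

$$
T_i(x,x')=b+\langle v,\xi_1\rangle-\lambda\langle\xi_1,\xi_2\rangle .
$$

### 4.3 `COMPARE()`

Take $\lambda=s^2$, where $s$ maximizes $\Phi$. Let $\bar T_G(x,x')$ be the average over $i\in G$ of $T_i(x,x')$ clipped to $[-d/\zeta,d/\zeta]$. Define

$$
\hat V_G(x)=\frac1\beta\max_{x'\in\mathcal N}\big[\|x-x'\|^2-\bar T_G(x,x')\big],
$$

$$
\hat\Delta(G_1,G_2)=\min_{x_1,x_2\in\mathcal N}\big[\|x_1-x_2\|^2+\hat V_{G_1}(x_1)+\hat V_{G_2}(x_2)\big].
$$

`COMPARE`$(G_1,G_2)$ answers "same" exactly when $\hat\Delta(G_1,G_2)\le1+\frac{\rho^2-\rho_*^2}{2(1+2\beta)}$.

### 4.4 The Tournament

A *cell* of $(S,S')$ is the intersection of a class of $\mathcal C_S$ with a class of $\mathcal C_{S'}$. It is *large* if it has at least $t$ machines, where $t$ is set in Appendix C.

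Call $S$ *consistent* if, for every $S'$ and all distinct large cells $G_1,G_2$ of $(S,S')$, `COMPARE` answers "same" exactly when $G_1,G_2$ lie in one class of $\mathcal C_S$. `T-FCA` outputs $\mathcal C_S$ for a consistent $S$, or an arbitrary partition if there is none.

### 4.5 `POLISH()`

This last step is used only for exact recovery. Keep the output classes with at least $m/(2\bar C)$ machines. For each, minimize the pooled loss of one fresh sample per machine and project the result onto $\mathcal W$.

For each pair $x,x'$ of the resulting models, machine $i$ estimates $\mathbb ET_i(x,x')$, now with $\lambda=0$. It uses a median of means of independent copies, with groups of a large constant size. It prefers $x$ if the estimate exceeds $\|x-x'\|^2/2$, and $x'$ otherwise. It joins the model that wins all of its comparisons.

## 5 Theoretical Guarantees

**Lemma 1 (Sandwich).** Condition (4) always has a solution with $\|v\|\le6LD$.

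**Lemma 2 (Moments of `SANDWICH`).** We have $q(w_i^\star)-O(\zeta)\le\mathbb ET_i\le q'(w_i^\star)+O(\zeta)$. Moreover, $\mathbb ET_i^2=O(1+\lambda d)$, uniformly in $\zeta$.

Both are proved in Appendix A. Below, a *random instance* is a random choice of $(\mathcal D_i)_{i\le m}$ for a fixed loss, every outcome of which satisfies Definition 1 and both assumptions.

**Theorem 5.1 (Below the threshold).** *Let $\rho<\rho_*$. There is $c>0$ such that, for every large $d$, some loss has the following property. For every even $m$ there are two random instances, one with a single cluster and one with two clusters of size $m/2$, under which the $mn$ samples have the same joint law whenever $n\le cd$. Hence every algorithm has $\mathbb E\,\mathrm{err}\ge1/4$ on some instance.*

**Theorem 5.2 (Above the threshold).** *Let $\rho>\rho_*$. There is a constant $A$ such that `T-FCA` satisfies, on every instance,*

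$$
\mathbb E\,\mathrm{err}\le Ae^{-n/A}+A\,\frac{d(d+\log m)}{m}.
$$

The proofs are in Appendices B and C.

**Remark 1 (Local training is optimal below $\rho_*$).** The local empirical minimizers satisfy $\mathbb E\|\hat w_i-w_i^\star\|^2\le\sigma^2d/(\mu^2n)$. As in `ONE_SHOT`, join two machines if these estimates are within $(1+\rho)/2$. The graph is correct on the machines whose estimation error is at most $(\rho-1)/5$. Keeping a largest induced disjoint union of cliques therefore gives

$$
\mathbb E\,\mathrm{err}\le\frac{50\sigma^2d}{\mu^2(\rho-1)^2n}.
$$

So the sample size needed for a small constant error drops from $\Theta(d)$ to $O(1)$ at $\rho_*$. Below $\rho_*$, no form of refinement saves more than a constant factor in the worst case.

HGM measure success by exact recovery, which has a larger threshold.

**Theorem 5.3 (Exact recovery).**

*(a) Let $\rho<\tau^2$. There is $c>0$ such that, for all large $d$ and odd $m\ge3$, some random two-cluster instance has the following property. The first $m-1$ machines are split equally in a fixed way. The cluster of the last machine is uniform and, for $n\le cd$, independent of all the data. Hence exact recovery has probability at most $1/2$.*

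*(b) Let $\rho\ge(\tau+3)^2$, and let every cluster have at least $m/\bar C$ machines. For a constant $A$, `T-FCA` followed by `POLISH` fails to return $\mathcal C^\star$ with probability at most $Ame^{-n/A}+Ad(d+\log m)/m$.*

**Remark 2 (Two scales).** Both $\tau^2$ and $(\tau+3)^2$ equal $\kappa/4+O(\sqrt\kappa)$. For $\kappa\ge21$, the interval $\rho_*<\rho<\tau^2$ is nonempty. There, $O(1)$ samples per machine cluster almost everyone, yet clustering everyone takes $\Omega(d)$.

Finally, suppose there are known to be two equal clusters, with labels $y_i\in\{\pm1\}$. The *overlap* of a guess $\hat y\in\{\pm1\}^m$ is $|\frac1m\sum_iy_i\hat y_i|$.

**Theorem 5.4 (Weak recovery).**

*(a) Let $\rho^2<1+2\tau^2$, and let $J\ge4$ be a power of two. There is $c_J>0$ such that, for large $d$, $m$ divisible by $J$ and $n\le c_Jd$, every algorithm has expected overlap at most $(J-1)^{-1/2}$ on some instance.*

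*(b) Let $\rho^2>1+2\tau^2$. There are a constant $A$ and an algorithm with expected overlap at least $1/A$ whenever $n\ge4$ and $m\ge Ad^2$.*

These are proved in Appendices D and E.

**Remark 3 (Scope).** `T-FCA` takes time and communication exponential in $d$. Its purpose is to show that $\rho_*$ is exact, and we do not know whether an efficient algorithm reaches $\rho_*$. The exact recovery threshold is determined only to leading order in $\kappa$. All thresholds are worst-case over losses, so particular losses can be easier.

# Appendix

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Let $w,w'$ be independent, finitely supported random points of $\mathcal W$. Let $a^2,a'^2,r^2,r'^2$ be the total variances of $w,w',h(w),h(w')$, and put $e=\mathbb Eh(w)-\mathbb Eh(w')$. Taking expectations in (1) and applying Cauchy–Schwarz gives

$$
r^2+r'^2+\|\mathbb Ew-\mathbb Ew'\|^2+a^2+a'^2\le4LD\|e\|+2Kra+2Kr'a'.
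$$

Since $1+\beta=K^2/(1-\lambda)$ and $1+\beta'=K^2/(1+\lambda)$,

$$
2Kra\le(1-\lambda)r^2+(1+\beta)a^2,\qquad 2Kr'a'\le(1+\lambda)r'^2+(1+\beta')a'^2.
$$

Therefore

$$
\|\mathbb Ew-\mathbb Ew'\|^2-\beta a^2-\beta'a'^2+\lambda(r^2-r'^2)\le4LD\|e\|. \tag{5}
$$

With $y=\mathbb Ew-x$ and $y'=\mathbb Ew'-x'$, expansion gives

$$
\mathbb Eq(w)-\mathbb Eq'(w')=\|\mathbb Ew-\mathbb Ew'\|^2-\beta a^2-\beta'a'^2-\big[\|y-y'\|^2+\beta\|y\|^2+\beta'\|y'\|^2\big].
$$

The bracket is nonnegative, because $1+\beta$ and $1+\beta'$ are positive with product at least $1$. Also, $\|\mathbb Eh(w)\|^2-\|\mathbb Eh(w')\|^2\le2LD\|e\|$. Together with (5), this gives

$$
\mathbb E\big[q(w)+\lambda\|h(w)\|^2\big]-\mathbb E\big[q'(w')+\lambda\|h(w')\|^2\big]\le\max_{\|v\|\le6LD}\langle v,e\rangle .
$$

The left side minus $\langle v,e\rangle$ is affine in $v$ and in the pair of laws, and $v$ ranges over a compact convex set. By the minimax theorem, a single $v$ works for all pairs of laws. Applying this to point masses gives

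$$
\max_{\mathcal W}\big[q+\lambda\|h\|^2-\langle v,h\rangle\big]\le\min_{\mathcal W}\big[q'+\lambda\|h\|^2-\langle v,h\rangle\big].
$$

Any $b$ between the two sides satisfies (4). ∎

### A.2 Proof of Lemma 2

Let $\theta=-\nabla F_i(0)$, so $\|\theta\|\le LD$. Given $\phi$, the mean of $T_i$ is $b+\langle v,\theta\rangle-\lambda\|\theta\|^2$. This is an $8LD$-Lipschitz function of $\theta$ on the ball of radius $LD$.

The vector $h(w_i^\star)$ is an average of $\lceil\zeta^{-2}\rceil$ independent vectors with mean $\theta$ and norm at most $LD$. Hence $\mathbb E\|h(w_i^\star)-\theta\|\le LD\zeta$, and (4) at $w_i^\star$ proves the first claim.

Evaluating (4) at $0$ shows that $|b|=O(1)$. By (2), $\Sigma=\mathbb E\xi_1\xi_1^\top\preceq O(1)I$. Thus $\mathbb E\langle v,\xi_1\rangle^2=O(1)$ and $\mathbb E\langle\xi_1,\xi_2\rangle^2=\operatorname{tr}\Sigma^2=O(d)$. ∎

## B Proof of Theorem 5.1

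### B.1 Preliminaries

**Lemma 3 (Keys).** For every $\eta\in(0,1)$ there is $c_0>0$ such that the following holds for all large $d'$. There is a finite set $U\subset\mathbb R^{d'}$ of unit vectors, called *keys*, split into *blocks* of a common size $B$. There are also distributions $P_u$ on $[-1,1]^{d'}$, and:

1. $0\le\langle u,u'\rangle\le\eta$ for distinct keys.
2. $P_u$ has mean $u$ and covariance at most $I$.
3. If $u$ is uniform in a block, the joint law of $\lfloor c_0d'\rfloor$ independent draws from $P_u$ does not depend on the block.
4. There are at least $2B$ blocks, and $B\to\infty$ with $d'$.

*Proof.* Let $Q$ be a power of two with $Q^{\eta/16}\ge4$. Let $N$ be the largest power of two with $NQ\le d'$, and put $k=\lfloor\eta N/5\rfloor$. For large $N$ we have $2k+1\le\eta N/2$ and $k\ge\eta N/8$.

Draw a uniform $(2k+1)\times N$ matrix over $\mathbb F_Q$, and consider two bad events.

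- Some nontrivial combination of rows has more than $\eta N$ zeros. This has probability at most $Q^{2k+1}2^NQ^{-\eta N}\le2^{-N}$.
- Some $\lfloor k/2\rfloor$ columns of the first $k$ rows are linearly dependent. This has probability at most $2^NQ^{k/2}Q^{-k}\le2^{-N}$.

Fix a matrix avoiding both. Split its row space into the $Q^{k+1}$ cosets of the span of the first $k$ rows, each of size $B=Q^k$. Distinct words agree in at most $\eta N$ positions. A uniform word of any coset is uniform on any $\lfloor k/2\rfloor$ positions.

Let $(e_{l,b})_{l\in[N],\,b\in\mathbb F_Q}$ be the normalized Hadamard basis of $\mathbb R^{NQ}\subseteq\mathbb R^{d'}$. To a word $p$ associate the key $u=N^{-1/2}\sum_le_{l,p_l}$. Let $P_u$ be uniform on the $N$ vectors $\sqrt N e_{l,p_l}$.

The inner product of two keys is the fraction of positions where their words agree. The second-moment matrix of $P_u$ is a projection. Each draw reveals one uniformly chosen position of $p$. All four properties follow. ∎

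Take $d'=\lfloor d/3\rfloor$ and place $U$ in the first $d'$ coordinates of $\mathbb R^d$. Define

$$
\psi_r(a)=(La-r)(r-\mu a)=2Kar-a^2-r^2,\qquad\text{so that}\qquad\psi_{Ka}(a)=\tau^2a^2 .
$$

**Lemma 4 (Placing the minimizers).** Fix $r,\bar a,\delta>0$, and let $\eta$ be small enough in terms of these and $\kappa$. Suppose each key $u$ in a subset of $U$ is given a number $a_u\in(0,\bar a]$ and a point $x_u\perp U$, with

$$
\|x_u-x_{u'}\|^2\le\psi_r(a_u)+\psi_r(a_{u'})-\delta\qquad(u\ne u'). \tag{6}
$$

Then some $\mu$-strongly convex, $L$-smooth $H$ satisfies $\nabla H(x_u+a_uu)=ru$ for all these keys.

*Proof.* We use Theorem 4 of Taylor et al. (2017), which for $\mu L=1$ reads as follows. Finitely many triples $(w_u,g_u,H_u)$ are the points, gradients and values of a $\mu$-strongly convex, $L$-smooth function if and only if, for all pairs,

$$
H_u-H_{u'}-\tfrac12\langle g_u+g_{u'},w_u-w_{u'}\rangle\ge
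\frac{\|g_u-g_{u'}\|^2+\|w_u-w_{u'}\|^2-2K\langle g_u-g_{u'},w_u-w_{u'}\rangle}{4\tau}.
$$

Take $w_u=x_u+a_uu$, $g_u=ru$ and $H_u=ra_u/2$. If $\langle u,u'\rangle=0$, the left side is $0$, and the numerator on the right is

$$
\|x_u-x_{u'}\|^2-\psi_r(a_u)-\psi_r(a_{u'})\le-\delta .
$$

Both sides are affine in $\langle u,u'\rangle$, with slopes bounded in terms of $r,\bar a,\kappa$. So the inequality persists for small $\eta$. ∎

All our lower bounds use the loss

$$
f(w;(H,\xi))=H(w)-\langle\xi,w\rangle,
$$

where $H$ ranges over finitely many functions from Lemma 4. A machine *with function $H$ and key $u$* draws $(H,r\bar\xi)$, where $\bar\xi$ averages $\lceil r^2/\sigma^2\rceil$ independent draws from $P_u$.

Its population minimizer is $x_u+a_uu$, and its gradient covariance is at most $\sigma^2I$. In every construction below the minimizers have norm at most $2\rho\le D$. Hence both assumptions hold, and $|\partial_kf|\le2r+2LD$ on $\mathcal W$. By Lemma 3, there is $c>0$ with the following property.

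> **Secrecy.** If $n\le cd$ and the key is uniform in a block, the law of the machine's $n$ samples does not depend on the block.

### B.2 The Two Instances

Let $s$ maximize $\Phi$. Lemma 5 in Appendix F gives $0<s^2<\mu\tau$. Put

$$
a_1=\frac{1-s^2}{\sqrt2(1+s^2)},\qquad a_2=\frac1{\sqrt2},\qquad r=\frac{K(a_1+a_2)}2,\qquad \ell_1=\frac s{1+s^2}.
$$

We have $r/a_1=K/(1-s^2)$ and $r/a_2=K/(1+s^2)$. Since $K=L(1-\mu\tau)=\mu(1+L\tau)$, both ratios lie in $(\mu,L)$. Thus $\psi_r(a_1)$ and $\psi_r(a_2)$ are positive. Their sum is

$$
\frac{\tau^2(a_1+a_2)^2-(a_1-a_2)^2}{2}=\frac{\tau^2-s^4}{(1+s^2)^2}=\Big(\frac{\Phi(s)}2-\ell_1\Big)^2.
$$

Because $\rho<\rho_*$, we can choose $\ell_2\in[\ell_1,\Phi(s)/2)$ with $4\ell_2^2+1>\rho^2$ and $\ell_2\le\rho$.

Fix a unit vector $e\perp U$ and four distinct blocks $U_{y,j}$, for $y\in\{\pm1\}$ and $j\in\{1,2\}$. For $u\in U_{y,j}$, set $x_u=y\ell_je$ and $a_u=a_j$. For each $y$, condition (6) holds on $U_{y,1}\cup U_{y,2}$ with a constant $\delta>0$. Lemma 4 gives a function $H_y$.

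Give half of the machines type $y=1$ and the rest type $y=-1$. In instance $j$, a machine of type $y$ has function $H_y$ and an independent uniform key from $U_{y,j}$.

- In instance 1, all squared distances are at most $4\ell_1^2+2a_1^2=1$. There is one cluster.
- In instance 2, squared distances are at most $1$ within a type. Across types they are at least $4\ell_2^2+1-\eta\ge\rho^2$, for small $\eta$. There are two clusters.

By secrecy, the data have the same law in both. The two partitions are at distance $1/2$, so any output has expected error at least $1/4$ under one of them. ∎

## C Proof of Theorem 5.2

We may assume that $n$ exceeds a large constant, since otherwise the bound is trivial for large $A$.

**Analysis of `ASSIGN`.** Let $S^\star$ be obtained by rounding the pairs $(x_G,V_G)$ of the true clusters. Let $i$ belong to the cluster $G$, and let $G'$ be another cluster. By (3),

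$$
\begin{aligned}
F_i(x_G)+\tfrac\mu2V_G-F_i(w_i^\star)&\le\tfrac L2\Delta(\{i\},G)\le L/2,\\
F_i(x_{G'})+\tfrac\mu2V_{G'}-F_i(w_i^\star)&\ge\tfrac\mu2\Delta(\{i\},G')\ge\mu\rho^2/2 .
\end{aligned}
$$

Lemma 5 gives $\rho^2>\kappa$. So there is a positive constant margin, which rounding changes by $O(\zeta)$.

Integrating (2) along a segment shows that $f(x;z)-f(x';z)$ has variance $O(1)$ for $x,x'\in\mathcal W$. By Chebyshev's inequality, a batch of large constant size votes correctly with probability at least $3/4$. By Hoeffding's inequality, $S^\star$ misassigns each machine with probability at most $p=e^{-\Omega(n)}$.

Set $t=m\sqrt p+A_1d(d+\log m)$ for a large constant $A_1$. By Markov's inequality, $S^\star$ misassigns at most $\zeta t$ machines, except with probability $\sqrt p/\zeta$.

**Concentration.** Condition on the data used by `ASSIGN`, which fixes all cells. By Lemma 2, clipping changes $\mathbb ET_i$ by at most $\mathbb ET_i^2/(d/\zeta)=O(\zeta)$. By Bernstein's inequality, $\bar T_G(x,x')$ is within $\zeta$ of its mean, except with probability $2e^{-\Omega(|G|/d)}$.

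There are $e^{O(d)}$ triples $(G,x,x')$. For large $A_1$, the estimate therefore holds for all large cells and all net points with probability at least $1-1/m$. Assume both good events from now on.

**Analysis of `COMPARE`.** Let $G$ be a large cell, and let $\tilde x_G\in\mathcal N$ be nearest to $x_G$. Averaging Lemma 2 over $G$ gives, for all $x,x'\in\mathcal N$,

$$
\bar T_G(\tilde x_G,x')\ge\|\tilde x_G-x'\|^2-\beta V_G-O(\zeta),\qquad
\bar T_G(x,\tilde x_G)\le\beta'V_G+O(\zeta).
$$

Consequently,

$$
\hat V_G(\tilde x_G)\le V_G+O(\zeta),\qquad
\beta\hat V_G(x)\ge\|x-x_G\|^2-\beta'V_G-O(\zeta).
$$

The triangle inequality and Cauchy–Schwarz give

$$
\|x_1-x_2\|^2+\frac{\|x_1-x_{G_1}\|^2+\|x_2-x_{G_2}\|^2}{\beta}\ge\frac{\|x_{G_1}-x_{G_2}\|^2}{1+2\beta}.
$$

Put $\gamma=1+\beta'(1+2\beta)/\beta$. Using (3), we obtain for any two large cells

$$
\frac{\Delta(G_1,G_2)-\gamma(V_{G_1}+V_{G_2})}{1+2\beta}-O(\zeta)\le\hat\Delta(G_1,G_2)\le\Delta(G_1,G_2)+O(\zeta). \tag{7}
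$$

Suppose each of $G_1,G_2$ lies inside a class of $\mathcal C_{S^\star}$. At most a fraction $\zeta$ of each is misassigned, so $V_{G_1}+V_{G_2}\le1+O(\zeta)$. If the two classes are equal, (7) gives $\hat\Delta\le1+O(\zeta)$.

If they differ, then $\Delta\ge\rho^2-O(\zeta)$. Lemma 5 states that $\gamma>0$ and $\rho_*^2=1+2\beta+\gamma$. Hence

$$
\hat\Delta\ge\frac{\rho^2-\gamma}{1+2\beta}-O(\zeta)=1+\frac{\rho^2-\rho_*^2}{1+2\beta}-O(\zeta).
$$

For small $\zeta$, `COMPARE` therefore agrees with $\mathcal C_{S^\star}$ on all such pairs.

**Analysis of the tournament.** It follows that $S^\star$ is consistent. If $S$ is any consistent candidate, then $\mathcal C_S$ and $\mathcal C_{S^\star}$ both agree with `COMPARE` on the large cells of $(S,S^\star)$. They therefore coincide on the union of those cells.

The remaining cells hold at most $\bar C^2t$ machines, so $\mathrm{err}\le(\bar C^2+\zeta)t/m$. Adding the two failure probabilities proves the theorem. ∎

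## D Proof of Theorem 5.3

### D.1 Lower Bound

Place a second copy $U'$ of the keys in the next $d'$ coordinates, and let $e$ be a unit vector orthogonal to both copies. Fix two blocks $U'_+$ and $U'_-$. By property 4 of Lemma 3, each $u'\in U'_+\cup U'_-$ can be given its own block $U_{u'}$ of $U$. Put $\alpha=\sqrt{\rho/2}$.

*The first $m-1$ machines.* For each type $y=\pm1$ and each $u\in U_{u'}$, set

$$
x_u=y\tfrac\rho2e+\alpha u',\qquad a_u=1/\sqrt2,\qquad r=K/\sqrt2 .
$$

For fixed $y$, the left side of (6) is at most $2\alpha^2=\rho$, and $\rho<\tau^2=2\psi_r(a_u)$. Lemma 4 gives a function $H_y$.

*The last machine.* For $u'\in U'_y$, set $x_{u'}=y\frac\rho2e$, $a_{u'}=\alpha$ and $r=K\alpha$. The left side of (6) is at most $\rho^2$, and $\rho^2<\tau^2\rho=2\psi_r(\alpha)$. Lemma 4, applied to $U'$, gives a function $H_0$.

Draw a uniform sign $Y$ and then a uniform $u'\in U'_Y$. The last machine gets function $H_0$ and key $u'$. The others are split equally between the types. A machine of type $y$ gets $H_y$ and an independent uniform key from $U_{u'}$.

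Minimizers of the same type are within distance $1$. The last minimizer, $Y\frac\rho2e+\alpha u'$, is at distance $1/\sqrt2$ from all those of type $Y$. The two resulting clusters differ by $\rho$ along $e$, so Definition 1 holds.

By secrecy, the data of the first $m-1$ machines are independent of $(Y,u')$ and of the last machine's data. By secrecy again, the last machine's data are independent of $Y$. ∎

### D.2 Upper Bound

Since $\rho_*<\sqrt\kappa+1\le2\tau+2$, Theorem 5.2 applies. Combine it with Lemma 6 and Markov's inequality. Outside an event of probability $O(e^{-\Omega(n)}+d(d+\log m)/m)$, we have $\mathrm{err}\le\zeta$, and the pooled minimizer of each kept class $G$ is within $\zeta$ of $\omega_G$.

The kept classes then correspond bijectively to the true clusters, each with an $O(\zeta)$ fraction of outsiders. For any $i$ in the cluster corresponding to $G$, we have $\|w_i^\star-x_G\|\le1+O(\zeta)$ and $V_G\le\frac12+O(\zeta)$. By Lemma 6, $w_i^\star$ lies within

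$$
R=1+\tau/\sqrt2+O(\zeta)
$$

of that class's model. Projection onto $\mathcal W$ does not increase this distance.

Two models $x,x'$ are thus at distance $\Lambda\ge\rho-2R$. Since $(6+\sqrt2\tau)(1+\tau/\sqrt2)<(\tau+3)^2$, a small $\zeta$ gives $\Lambda\ge(4+\sqrt2\tau)R$. Therefore

$$
\Lambda^2/2-2\Lambda R-\tau^2R^2\ge2\sqrt2\,\tau R^2\ge2\tau .
$$

For $\lambda=0$ we have $\beta=\beta'=\tau^2$. Hence $q(w)\ge\Lambda^2/2+2\tau$ when $\|w-x\|\le R$, and $q'(w)\le\Lambda^2/2-2\tau$ when $\|w-x'\|\le R$.

By Lemma 2, every comparison involving a machine's own cluster has constant margin and variance $O(1)$. The median of means errs with probability $e^{-\Omega(n)}$. A union bound over machines and pairs completes the proof. ∎

## E Proof of Theorem 5.4

### E.1 Lower Bound

Let $(M_{yj})$ be the $J\times J$ Sylvester–Hadamard matrix with its all-ones column removed. Choose $\ell\in(0,\rho]$ with $\rho^2-1<4\ell^2<2\tau^2$. Take orthonormal vectors $e_1,\dots,e_{J-1}\perp U$ and distinct blocks $U_{y,j}$.

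For $u\in U_{y,j}$, set $x_u=M_{yj}\ell e_j$, $a_u=1/\sqrt2$ and $r=K/\sqrt2$. For each $y\in[J]$, condition (6) holds because $2\ell^2<\tau^2$. This gives a function $H_y$.

Use $m/J$ machines of each type. In instance $j$, a machine of type $y$ gets $H_y$ and an independent uniform key from $U_{y,j}$. Machines with equal $M_{yj}$ are within distance $1$. Other pairs have squared distance at least $4\ell^2+1-\eta\ge\rho^2$, for small $\eta$.

The $J-1$ instances therefore have balanced, mutually orthogonal label vectors, and by secrecy they have the same data law. By Bessel's inequality, the squared overlaps of any guess with these vectors sum to at most $1$. So the average overlap is at most $(J-1)^{-1/2}$. ∎

### E.2 Upper Bound

Let $G_\pm$ be the two clusters. By (3) and Lemma 6,

$$
\|\omega_{G_+}-\omega_{G_-}\|\ge\sqrt{\rho^2-1}-\sqrt2\,\tau>0 .
$$

At $\omega_{[m]}$, the average gradients of the two clusters are opposite. By strong convexity, their common norm is at least $\frac\mu2\|\omega_{G_+}-\omega_{G_-}\|$.

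Let $\hat\omega$ minimize the pooled loss of the machines' first samples. Put $g_i=\nabla F_i(\hat\omega)$ and $g=\frac1m\sum_iy_ig_i$. For large $A$, Lemma 6 shows that $\|\hat\omega\|=O(1)$ and $\|g\|=\Omega(1)$ with probability at least $3/4$. Condition on such an $\hat\omega$.

Let $\Gamma=\frac1m\sum_ig_ig_i^\top$. Then $\|\Gamma\|_F=O(1)$, and Cauchy–Schwarz gives $g^\top\Gamma g\ge\|g\|^4$. Write $\xi_{il}=\nabla f(\hat\omega;z_{il})$ and $\hat\Gamma=\frac1m\sum_i\xi_{i2}\xi_{i3}^\top$. By (2), $\mathbb E\|\hat\Gamma-\Gamma\|_F^2=O(d^2/m)$. So with probability at least $3/4$ we have $\|\hat\Gamma\|_F=O(1)$ and $\|\hat\Gamma^\top g\|=\Omega(1)$.

Draw $u\sim N(0,\hat\Gamma\hat\Gamma^\top)$. With probability at least $1/2$, $\|u\|=O(1)$ and $|\langle u,g\rangle|=\Omega(1)$.

Finally, draw $\hat y_i\in\{\pm1\}$ with conditional mean equal to $\delta\langle u,\xi_{i4}\rangle$ clipped to $[-1,1]$. By (2), clipping changes the expectation by $O(\delta^2)$. Given $u$ and the first three samples of each machine, $\frac1m\sum_iy_i\hat y_i$ therefore has mean $\delta\langle u,g\rangle\pm O(\delta^2)$. A small constant $\delta$ and Jensen's inequality give expected overlap $\Omega(1)$. ∎

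## F Additional Technical Lemmas

**Lemma 5 (The critical ratio).** Let $s$ maximize $\Phi$. Take $\lambda=s^2$ and $\gamma=1+\beta'(1+2\beta)/\beta$. Then

$$
0<s^2<\mu\tau<\tfrac12,\qquad\gamma>0,\qquad\rho_*^2=1+2\beta+\gamma,\qquad\kappa<\rho_*^2<\kappa+1.
$$

*Proof.* Write $\chi=\sqrt{\tau^2-s^4}$. The derivative $\Phi'(s)$ has the sign of

$$
(1-s^2)\chi-2s(\tau^2+s^2),
$$

which is positive at $s=0$. Note that $1-\mu^2=2\mu\tau$. If $s^2\ge\mu\tau$, then $\chi^2\le\tau^2(1-\mu^2)\le2\tau^2s^2$ and $\tau^2+s^2\ge\tau K\ge\tau$, so the derivative is negative. The maximizer therefore satisfies $0<s^2<\mu\tau<1/2$, and stationarity gives $\chi=2s\beta$.

Put $P=2s/(1+s^2)$. Then $\Phi(s)=P(1+2\beta)$, and

$$
\beta(1-P^2)+\beta'=\frac{2\chi^2}{(1+s^2)^2}=2\beta^2P^2 .
$$

Thus $\beta+\beta'=\beta(1+2\beta)P^2$, which gives $\Phi(s)^2=(1+2\beta)(\beta+\beta')/\beta=2\beta+\gamma$. Also,

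$$
\beta\gamma=\beta+\beta'+2\beta\beta'=\frac{2(\tau^2+\tau^4)}{1-s^4}>0 .
$$

For the upper estimate, write $s=\tan(\vartheta/2)$. Then

$$
\Phi(s)<\frac{2(s+\tau)}{1+s^2}=\tau+\sin\vartheta+\tau\cos\vartheta\le\tau+K=\sqrt\kappa .
$$

For the lower estimate, put $y=1/\kappa$, $p=\sqrt{\kappa-1}/2$ and $s_0=py$. Using $\tau^2=p^2(1-y)$ and $s_0^2=y(1-y)/4$, we find

$$
\big(p(1+s_0^2)-s_0\big)^2+s_0^4=\tau^2\Big(1-\frac y2-\frac{7y^2}{16}+\frac{3y^3}{16}\Big)<\tau^2 .
$$

Hence $\Phi(s_0)>2p=\sqrt{\kappa-1}$. ∎

**Lemma 6 (Cluster models).** Every group satisfies $\|\omega_G-x_G\|^2\le\tau^2V_G$. The minimizer $\hat\omega_G$ of the pooled loss of one fresh sample per machine satisfies $\mathbb E\|\hat\omega_G-\omega_G\|^2=O(d/|G|)$.

*Proof.* The gradients $g_i=\nabla F_i(\omega_G)$ sum to zero. Averaging (1) between $\omega_G$ and $w_i^\star$ therefore gives

$$
\|\omega_G-x_G\|^2+V_G\le\frac1{|G|}\sum_{i\in G}\big(2K\langle g_i,x_G-w_i^\star\rangle-\|g_i\|^2\big)\le K^2V_G .
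$$

This proves the first claim and shows that $\|\omega_G\|=O(1)$.

The pooled gradient at $\omega_G$ has mean zero and is an average of independent terms. By (2), its expected squared norm is $O(d/|G|)$. Strong convexity bounds $\mu\|\hat\omega_G-\omega_G\|$ by the norm of that gradient. ∎
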